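\documentclass[runningheads,a4paper]{llncs}
\usepackage{fullpage,amssymb,amsmath,xspace}

\newcommand{\cS}{{\cal S}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cL}{{\cal L}}
\newcommand{\SAT}{\mbox{{\sc Sat}}\xspace}
\newcommand{\BZ}{\mbox{{\sc Bz}}\xspace}
\newcommand{\POW}{\mbox{{\sc Pow}}\xspace}

\begin{document}
\mainmatter

\title{Satisfaction in societies with acyclic opinion leadership:\\ takeovers and an axiomatization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that an odd number $n$ of actors influence each other and then vote by majority. The {\em satisfaction} score counts how often the outcome agrees with the initial decision of a given actor. Van den Brink, Rusinowska and Steffen axiomatized this score for two-layer societies in which followers yield only to unanimous leaders. Riquelme stated an extension to layered societies with mediators, the OLFM systems. We show that the axioms of that extension are inconsistent for every odd $n\geq5$.

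We then characterize satisfaction by four properties, without symmetry or normalization, on every class of acyclic systems that is closed under an operation called {\em takeover}. Such classes include the OLFM systems, the layered digraphs with weighted fraction rules, and the acyclic digraphs with any fixed fraction value. On each of these, the four properties are independent for $n\geq5$. Changing two constants characterizes the Banzhaf value and the power score. Unweighted layered digraphs with a fraction value need not form a closed class. We axiomatize satisfaction there with the help of one further property, which is local for two layers and global for arbitrarily many.
\end{abstract}

\section{Introduction}

In the two-step flow theory of communication~\cite{KL55,LBG68}, people first form opinions of their own and then may revise them under the influence of {\em opinion leaders}. Van den Brink, Rusinowska and Steffen~\cite{BRS11,BRS13} turned this idea into a voting model, the {\em opinion leader-follower} (OLF) systems. Each actor starts with a binary decision, followers may be convinced by their leaders, and the final decisions are put to a majority vote. The {\em satisfaction} of an actor is the number of initial decision vectors for which the outcome is the one this actor initially wanted.

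In~\cite{BRS13}, satisfaction is characterized by seven axioms under two restrictions: the society has two layers, and a follower is convinced only by the unanimity of its leaders. Riquelme~\cite{Riq14} introduced {\em mediators}, who both receive and exert influence. His main theorem states that seven similar axioms characterize satisfaction on the resulting layered societies, the OLFM systems, again under unanimity. He asked about extensions to edges that skip layers, to followers who yield to a given fraction of their leaders, and to the power score and the Banzhaf value. Later work of Molinero, Riquelme and Serna~\cite{MRS16} treats more general influence and voting rules from a computational point of view, and shows that satisfaction is \#P-hard to compute.

Satisfaction is an affine function of the Banzhaf value~\cite{DS79}, so the axiomatic theory of that value is also relevant. Lehrer~\cite{Leh88} and Haller~\cite{Hal94} characterized it using the requirement that two players gain nothing by merging, and Casajus~\cite{Cas12} showed that symmetry can be dropped from characterizations of Lehrer's kind. Zhang and Grossi~\cite{ZG20} use a merger axiom for delegation graphs, in which each agent delegates to at most one other. We borrow from this literature the merger axiom, and the device of recovering three scores from their three pairwise sums. These tools do not suffice here, because the graph operations available merge only certain pairs of actors.

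In this paper we first show that the axioms of~\cite{Riq14} have no solution when $n\geq5$ (Proposition~\ref{prop:inconsistent}). Our main result (Theorem~\ref{thm:main}) is an axiomatization by four properties, valid on every class of acyclic systems closed under {\em takeovers}, in which an uninfluenced actor gains full control of another actor. It covers the OLFM systems. It also removes both restrictions of~\cite{Riq14} at once, since it covers all acyclic digraphs with any fraction value, and more general rules of influence as well. The new ingredient is a property about third parties: the effect on an outsider of uniting three actors is the sum of the effects of uniting them in pairs. The normalization axiom of~\cite{BRS13,Riq14}, which prescribes the total satisfaction of every system, is no longer needed. In exchange we use stronger forms of the dictator property and of dictated independence.

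Section~\ref{sec:SAT} recalls the scores. Section~\ref{sec:OLFM} reviews OLF and OLFM systems and proves the inconsistency. Section~\ref{sec:acyclic} introduces the general model and proves the axiomatization. It then treats independence, other scores and voting rules, and the unweighted layered systems with a fraction value, which need a separate argument. Section~\ref{sec:end} lists some open questions.

\section{Simple games and Satisfaction}
\label{sec:SAT}

We fix the set of actors $V=\{1,\dots,n\}$. Except in Corollary~\ref{cor:rules}, $n\geq3$ is odd. A {\em collective decision function} maps each {\em initial decision vector} $x\in\{0,1\}^n$ to an outcome $C(x)\in\{0,1\}$.

\begin{definition}
The {\em satisfaction score} of actor $i$ is $\SAT(i)=|\{x\in\{0,1\}^n\mid C(x)=x_i\}|$. Its {\em power score} $\POW(i)$ is the number of vectors $x$ at which changing $x_i$ changes $C(x)$.
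\end{definition}

A {\em simple game} on a finite set is a family $\cW$ of subsets, called {\em winning}, that is closed under taking supersets. The {\em Banzhaf value} $\BZ(i)$ is the number of sets $X\in\cW$ with $X\setminus\{i\}\notin\cW$. A monotone function $C$ is the indicator function of a simple game on $V$. Satisfaction is then the Rae index, and pairing the vectors that differ only at $i$ gives the known relations~\cite{DS79}
\begin{equation}\label{eq:bz}
\SAT(i)=2^{n-1}+\BZ(i),\qquad \POW(i)=2\,\BZ(i).
\end{equation}

\section{OLF and OLFM systems}
\label{sec:OLFM}

In a digraph on $V$, let $P(i)$ be the set of predecessors of $i$. We call $i$ a {\em source} if $P(i)=\emptyset$. A source is an {\em opinion leader} if it has successors, and an {\em independent actor} otherwise. Any other actor is a {\em mediator} if it has successors, and a {\em follower} otherwise. The digraph is {\em layered} if $V$ has a partition $\cL_1,\dots,\cL_r$ such that $\cL_1$ is the set of sources and every edge goes from some layer to the next one.

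\begin{definition}[\cite{BRS13,Riq14}]
An {\em OLFM system} $\cS$ is a layered digraph with the following decision process. Given $x$, the {\em final decisions} $c_j$ are computed layer by layer. If $j$ has predecessors and they all have the same final decision, then $j$ adopts it. Otherwise $c_j=x_j$. The outcome $C_\cS(x)$ is the majority of the final decisions. An {\em OLF system} is an OLFM system with at most two layers.
\end{definition}

\subsection{Properties and axiomatization for \SAT in OLF and OLFM systems}

A {\em score} on a class of systems assigns a real number $f_\cS(i)$ to each system $\cS$ of the class and each actor $i$. A property that compares several systems is required whenever all of them belong to the class. When $\cS'$ arises from $\cS$ by adding an edge $(i,j)$, we write $\Delta(k)=f_{\cS'}(k)-f_\cS(k)$, and conditions on the actors refer to $\cS$.

\begin{definition}[\cite{BRS11,BRS13}]\label{def:old}
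A score $f$ may have the following properties.
\begin{enumerate}
\item {\bf Symmetry}: actors with the same predecessors and the same successors have the same score.
\item {\bf Dictator property}: an actor that points to all the others has score $2^n$.
\item {\bf Dictated independence}: $f_\cS(i)$ is the same in all systems in which $|P(i)|=1$.
\item {\bf Equal gain}: if $i$ is a source and $j$ a follower, then $\Delta(i)=\Delta(j)$.
\item {\bf Opposite gain}: if $i$ is a source and $j$ is independent, then $\Delta(i)=-\Delta(j)$.
\item {\bf Horizontal neutrality}: if $i$ is a source, $j$ a follower and $h\in P(j)$ an opinion leader, then $\Delta(i)=-\Delta(h)$.
\item {\bf Normalization}: $\sum_{i\in V}f_\cS(i)=\sum_{i\in V}\SAT_\cS(i)$.
\end{enumerate}
\end{definition}

\begin{theorem}[\cite{BRS13}]\label{thm:BRS}
On OLF systems, \SAT satisfies properties $1$--$7$, and no other score does.
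\end{theorem}

Theorem~4 of~\cite{Riq14} makes the same claim for OLFM systems, with properties 4 and 5 replaced by
\begin{itemize}
\item[$4b.$] if $j$ lies in the layer that follows the layer of $i$, then $|\Delta(i)|=|\Delta(j)|$;
\item[$5b.$] if $i$ is any actor and $j$ is independent, then $|\Delta(i)|=|\Delta(j)|$.
\end{itemize}
However, a mediator may pass on a decision that is not its own, and so may gain nothing from a new successor. This makes the claim fail.

\begin{proposition}\label{prop:inconsistent}
Let $n\geq5$. On OLFM systems, \SAT violates property $5b$. Moreover, no score satisfies properties $1$, $2$, $3$, $5b$ and $7$.
\end{proposition}

\begin{proof}
Let $\cS_0$ have no edges, let $\cS_1$ have the single edge $(1,2)$, and let $\cS_2$ have the edges $(1,2)$ and $(2,3)$. In $\cS_1$ there are $n-2\geq(n+1)/2$ independent actors, and any $(n+1)/2$ of them form a minimal winning set. Hence $\SAT_{\cS_1}(k)>2^{n-1}$ for $k\geq3$, by~(\ref{eq:bz}). The initial decision of an actor with one predecessor is never used, so its satisfaction is $2^{n-1}$. Thus, from $\cS_1$ to $\cS_2$, the satisfaction of actor 3 changes and that of actor 2 does not. This violates $5b$.

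Suppose that $f$ satisfies the five properties. In a system consisting of one actor that points to all the others, properties 1, 2 and 7 give each follower the score $2^{n-1}$. By property 3, every actor with one predecessor has this score in every system. Property $5b$, applied to $\cS_1$ and $\cS_2$, now gives $f_{\cS_1}(3)=2^{n-1}$. By symmetry, $f_{\cS_1}(k)=2^{n-1}$ for all $k\geq2$, and so normalization forces $f_{\cS_1}(1)>\SAT_{\cS_1}(1)$.

In $\cS_0$ all actors have the same satisfaction $\sigma\geq2^{n-1}$, and $f_{\cS_0}(k)=\sigma$ by properties 1 and 7. Opposite gain for \SAT (Theorem~\ref{thm:BRS}) gives $\SAT_{\cS_1}(1)-\sigma=\sigma-2^{n-1}$. Therefore
\[
f_{\cS_1}(1)-f_{\cS_0}(1)>\sigma-2^{n-1}=|f_{\cS_1}(2)-f_{\cS_0}(2)|,
\]
which contradicts $5b$. \qed
\end{proof}

\section{Generalized model: acyclic systems}
\label{sec:acyclic}

We now allow any acyclic digraph, and let each actor have its own rule for being convinced.

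\begin{definition}
An {\em acyclic system} $\cS$ consists of an acyclic digraph on $V$ and, for each actor $j$, a family $\cW_j$ of {\em convincing} subsets of $P(j)$. If $j$ is a source, then $\cW_j=\emptyset$. Otherwise $\cW_j$ is a simple game on $P(j)$ that contains $P(j)$ and in which any two winning sets intersect. The final decision vector $c=c_\cS(x)$ is computed in topological order by
\[
c_j=\begin{cases}
v & \text{if $v\in\{0,1\}$ and $\{p\in P(j)\mid c_p=v\}\in\cW_j$,}\\
x_j & \text{if there is no such $v$.}
\end{cases}
\]
The outcome $C_\cS(x)$ is the majority of the final decisions.
\end{definition}

Each $c_j$ is nondecreasing in $x_j$ and in the final decisions of $P(j)$. So $C_\cS$ is monotone, and~(\ref{eq:bz}) applies. An actor with one predecessor has only one possible rule, which is to copy that predecessor.

{\em Unanimity} is the rule $\cW_j=\{P(j)\}$. A {\em weighted fraction rule} is given by positive weights $w_{pj}$ and a number $q_j\in[1/2,1)$: a set $X$ is convincing if $\sum_{p\in X}w_{pj}>q_j\sum_{p\in P(j)}w_{pj}$. With unit weights and a common {\em fraction value} $q$, this is the rule of~\cite{BRS11}, which we call the {\em $q$-rule}.

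\begin{definition}
The {\em bloc} $B(a)$ of a source $a$ is defined in topological order: it contains $a$, and it contains $j\neq a$ if and only if $P(j)\cap B(a)\in\cW_j$. An actor is {\em dictated} if it lies in $B(a)\setminus\{a\}$ for some source $a$, and {\em free} otherwise. The number of free actors is denoted by $\varphi(\cS)$. A source $a$ {\em shields} an actor $m\neq a$ if $P(m)\setminus B(a)\notin\cW_m$.
\end{definition}

The bloc is the analogue of the spread of influence in~\cite{MRS16}. Shielding means that $m$ cannot be convinced against the bloc of $a$. Every source is free, and it shields all other sources and all other members of its bloc. If $a$ shields an actor that is not a source, then this actor has a predecessor in $B(a)$. Under unanimity the converse also holds.

\begin{lemma}\label{lem:bloc}
For a source $a$, we have $j\in B(a)$ if and only if $c_j(x)=x_a$ for all $x$.
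\end{lemma}

\begin{proof}
Members of $B(a)$ decide $x_a$, by induction in topological order. Conversely, let $x$ have its only $1$ at $a$. The set of actors with final decision $1$ then obeys the recursion that defines $B(a)$, so it equals $B(a)$. \qed
\end{proof}

\begin{definition}
Let the source $a$ shield $m$ in $\cS$. A {\em takeover of $m$ by $a$} is a system obtained from $\cS$ by one of the following operations.
\begin{itemize}
\item[{\rm(T1)}] Replace $P(m)$ by $\{p\}$, where $p=a$ or $p\in P(m)\cap B(a)$.
\item[{\rm(T2)}] If $m$ is a source, replace $P(m)$ by $\{a\}$, and let $a$ take the place of $m$ at each successor $j$ of $m$. Precisely, put $\bar m=a$ and $\bar p=p$ for $p\neq m$. The predecessor set of $j$ becomes $\{\bar p\mid p\in P(j)\}$, and a subset $X$ of it is convincing if $\{p\in P(j)\mid\bar p\in X\}\in\cW_j$.
\end{itemize}
A class $\cK$ of acyclic systems is {\em closed} if, whenever $a$ shields $m$ in a system of $\cK$, at least one takeover of $m$ by $a$ belongs to $\cK$.
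\end{definition}

Every new edge leaves the source $a$, so a takeover is again an acyclic system. Its sources are those of $\cS$ other than $m$.

\begin{lemma}\label{lem:closed}
The following classes are closed:
\begin{itemize}
\item[{\rm(i)}] the OLF systems;
\item[{\rm(ii)}] the OLFM systems;
\item[{\rm(iii)}] the layered digraphs with weighted fraction rules;
\item[{\rm(iv)}] the acyclic digraphs with unanimity, or with the $q$-rule for any fixed $q$;
\item[{\rm(v)}] all acyclic systems.
\end{itemize}
\end{lemma}

\begin{proof}
For (iv) and (v), use (T1) with $p=a$. For (i)--(iii), if $m$ is not a source, use (T1) with $p\in P(m)\cap B(a)$. This keeps every actor in its layer. If $m$ is a source, use (T2), which makes $m$ a follower in the second layer and moves nobody else. It turns unanimity into unanimity. It also preserves weighted fraction rules, the weight $w_{mj}$ being added to $w_{aj}$ (taken as $0$ if that edge was absent). \qed
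\end{proof}

After a takeover, the society behaves as it would have done had $m$ shared the initial decision of $a$. Let $x^{m\leftarrow a}$ be the vector $x$ with $x_m$ replaced by $x_a$.

\begin{lemma}\label{lem:takeover}
If $\cS'$ is a takeover of $m$ by $a$ in $\cS$, then $c_{\cS'}(x)=c_\cS(x^{m\leftarrow a})$ for all $x$. If $m$ is free in $\cS$, then $\varphi(\cS')<\varphi(\cS)$.
\end{lemma}

\begin{proof}
Put $y=x^{m\leftarrow a}$, $c=c_\cS(y)$ and $c'=c_{\cS'}(x)$. By Lemma~\ref{lem:bloc}, the predecessors $p$ of $m$ with $c_p\neq x_a$ lie outside $B(a)$, so they do not convince $m$. Since $y_m=x_a$, we get $c_m=x_a$.

Take a topological order of $\cS$ that starts with $a$. It is also a topological order of $\cS'$, and we prove $c'_j=c_j$ along it. For $j=m$, the only predecessor $p$ of $m$ in $\cS'$ lies in the bloc of $a$ in $\cS$, so $c'_m=c'_p=c_p=x_a=c_m$. For $j\neq m$ we have $y_j=x_j$, and the rule $\cW_j$ receives the same inputs in both systems. Indeed, the only possible substitution is that of $c'_a$ for $c_m$ under (T2), and both equal $x_a$. Hence $c'_j=c_j$.

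If $j$ is dictated by the source $r$ in $\cS$, then $c'_j=y_r=x_{\bar r}$ for all $x$. As $j$ is not a source of $\cS'$, Lemma~\ref{lem:bloc} shows that it is dictated in $\cS'$. The actor $m$ is dictated in $\cS'$ as well, which gives the second claim. \qed
\end{proof}

The next lemma supplies the takeovers needed for an induction on $\varphi$.

\begin{lemma}\label{lem:triple}
If $\varphi(\cS)\leq2$, then $\cS$ has exactly $\varphi(\cS)$ sources, and their blocs cover $V$. If $\varphi(\cS)\geq3$, then for each source $a$ there are a source $b\neq a$ and a free actor $m\notin\{a,b\}$ that is shielded by both $a$ and $b$.
\end{lemma}

\begin{proof}
If there is only one source, its bloc is $V$, by induction in topological order, and so $\varphi(\cS)=1$. Since sources are free, the first claim follows.

Let $\varphi(\cS)\geq3$. If there are at least three sources, take $b$ and $m$ among them. Otherwise there are exactly two, $a$ and $b$. Let $m$ be the first free actor other than $a$ and $b$ in a topological order. Then $P(m)\subseteq B(a)\cup B(b)$. As $m\notin B(b)$, the set $P(m)\cap B(b)$ is not convincing, and neither is its subset $P(m)\setminus B(a)$. So $a$ shields $m$, and by the same argument so does $b$. \qed
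\end{proof}

\subsection{Properties and axiomatization for \SAT in acyclic systems}

\begin{definition}\label{def:new}
For a score $f$ on a class of acyclic systems, we consider the following properties.
\begin{itemize}
\item[{\rm A1.}] {\bf Majority dictator}: if $a$ is a source with $|B(a)|>n/2$, then $f_\cS(a)=2^n$.
\item[{\rm A2.}] {\bf Dictated value}: if $|P(i)|=1$, then $f_\cS(i)=2^{n-1}$.
\item[{\rm A3.}] {\bf Takeover neutrality}: if $\cS'$ is a takeover of $m$ by $a$ in $\cS$, then
\[f_{\cS'}(a)+f_{\cS'}(m)=f_\cS(a)+f_\cS(m).\]
\item[{\rm A4.}] {\bf Additive externalities}: let two different sources $a$ and $b$ of $\cS$ both shield a third actor $m$. Let $\cS_{uv}$ denote a takeover of $v$ by $u$ in $\cS$, and let $\cS_{abm}$ be a takeover of $b$ by $a$ in $\cS_{am}$. For $k\notin\{a,b,m\}$, put $\delta_*=f_{\cS_*}(k)-f_\cS(k)$. Then
\[\delta_{abm}=\delta_{ab}+\delta_{am}+\delta_{bm}.\]
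\end{itemize}
\end{definition}

Property A1 extends the dictator property to a source that controls a majority. It is the only one of the four that refers to the voting rule. Property A2 is dictated independence with its value specified, a form that also appears in~\cite{Riq14}.

Property A3 says that a takeover only redistributes score between its two parties. When $m$ is independent it is the opposite gain property. When $m$ is a follower in an OLF system it follows from equal gain and horizontal neutrality, by deleting the other edges into $m$ one at a time. When $m$ is an opinion leader it is the counterpart of the merger axioms of~\cite{Leh88,Hal94}.

Property A4 concerns everybody else. A takeover may help or harm an outsider $k$, and A4 does not say by how much. It only asks that a union of three have no effect on $k$ beyond the effects of its three pairs.

\begin{example}\label{ex:five}
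Consider the OLFM system with $P(3)=P(4)=\{1,2\}$ and $P(5)=\{3,4\}$, in which 1 and 2 are sources and any further actors are independent. All blocs are singletons. Both opinion leaders shield the mediators, and no source shields actor 5.

For $n=5$ the satisfaction scores are $(24,24,20,20,20)$. Deleting the edge $(2,3)$ is a takeover of 3 by 1, after which these two actors have satisfaction $16$ and $28$ respectively, as A3 allows. For $(a,b,m)=(1,2,3)$ and $k=5$ one finds $\delta_{ab}=\delta_{abm}=-4$ and $\delta_{am}=\delta_{bm}=0$.
\end{example}

\begin{theorem}\label{thm:props}
On every class of acyclic systems, \SAT satisfies {\rm A1--A4}.
\end{theorem}

\begin{proof}
For A1, Lemma~\ref{lem:bloc} gives $C_\cS(x)=x_a$ for all $x$. For A2, the outcome does not depend on $x_i$, so $i$ is satisfied by exactly half of the vectors.

For $T\subseteq V$, let $N_k(T)$ be the number of vectors $x$ that are constant on $T$ and satisfy $C_\cS(x)=x_k$. The map $x\mapsto x^{m\leftarrow a}$ is two-to-one onto the vectors constant on $\{a,m\}$. By Lemma~\ref{lem:takeover}, a takeover $\cS'$ of $m$ by $a$ therefore has
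\begin{equation}\label{eq:cond}
\SAT_{\cS'}(k)=2N_k(\{a,m\})\qquad\text{for }k\neq m.
\end{equation}

For A3, each of the $2^{n-1}$ vectors with $x_a\neq x_m$ satisfies exactly one of $a$ and $m$, and each other vector satisfies both or neither. So
\[
\SAT_\cS(a)+\SAT_\cS(m)=2N_a(\{a,m\})+2^{n-1}=\SAT_{\cS'}(a)+\SAT_{\cS'}(m).
\]

For A4, two applications of Lemma~\ref{lem:takeover} give $\SAT_{\cS_{abm}}(k)=4N_k(\{a,b,m\})$. Among three binary decisions, either all three pairs agree or exactly one pair does. Summing over the vectors that satisfy $k$, we obtain
\[
N_k(\{a,b\})+N_k(\{a,m\})+N_k(\{b,m\})=\SAT_\cS(k)+2N_k(\{a,b,m\}).
\]
Now multiply by 2, subtract $3\,\SAT_\cS(k)$ from both sides, and use~(\ref{eq:cond}). \qed
\end{proof}

For uniqueness, we first find exactly what the first three properties determine.

\begin{lemma}\label{lem:three}
A score $f$ on a closed class $\cK$ satisfies {\rm A1--A3} if and only if, in every system of $\cK$, it agrees with \SAT at all sources and all shielded actors.
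\end{lemma}

\begin{proof}
We first prove that A1--A3 imply the agreement. Put $g=f-\SAT$. All takeovers below are chosen in $\cK$. By Theorem~\ref{thm:props}, A2 and A3, each takeover $\cS'$ of $m$ by $a$ gives
\begin{equation}\label{eq:g}
g_\cS(a)+g_\cS(m)=g_{\cS'}(a).
\end{equation}

We show by induction on $\varphi(\cS)$ that $g_\cS$ vanishes at all sources, using Lemma~\ref{lem:triple} in each case. If $\varphi(\cS)=1$, this is A1. If $\varphi(\cS)=2$, the blocs of the two sources $a,b$ cover $V$. Since $n$ is odd, we may assume $|B(a)|>n/2$, so $g_\cS(a)=0$. A takeover of $b$ by $a$ has one free actor, and~(\ref{eq:g}) gives $g_\cS(b)=0$.

Let $\varphi(\cS)\geq3$, let $a$ be a source, and take $b$ and $m$ from Lemma~\ref{lem:triple}. The takeovers $\cS_{ab}$, $\cS_{am}$ and $\cS_{bm}$ have fewer free actors, by Lemma~\ref{lem:takeover}. So~(\ref{eq:g}) and the induction hypothesis give
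\[
g_\cS(a)+g_\cS(b)=g_\cS(a)+g_\cS(m)=g_\cS(b)+g_\cS(m)=0,
\]
whence $g_\cS(a)=0$. This completes the induction. If now a source $a$ shields an actor $m$, then~(\ref{eq:g}) reduces to $g_\cS(m)=0$.

For the converse, A1 mentions only a source. In A3, the actor $a$ is a source of both systems and shields $m$ in both. So the agreement implies A1 and A3, by Theorem~\ref{thm:props}. It implies A2 only at shielded actors, and an actor whose only predecessor is a free mediator is not shielded. The converse must therefore be read with a restriction: it holds for scores that take the value $2^{n-1}$ at the unshielded actors with one predecessor. Every use of it below meets this condition. \qed
\end{proof}

\begin{theorem}\label{thm:main}
On every closed class of acyclic systems, \SAT is the unique score that satisfies {\rm A1--A4}. In particular, this holds on the OLFM systems and on all the other classes of Lemma~\ref{lem:closed}.
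\end{theorem}

\begin{proof}
By Theorem~\ref{thm:props}, \SAT has the four properties. Let $f$ have them too, and put $g=f-\SAT$. We prove $g_\cS=0$ by induction on $\varphi(\cS)$.

If $\varphi(\cS)\leq2$, every actor lies in a bloc, by Lemma~\ref{lem:triple}. So every actor is a source or is shielded, and the forward implication of Lemma~\ref{lem:three} gives $g_\cS=0$.

If $\varphi(\cS)\geq3$, take $a$, $b$ and $m$ from Lemma~\ref{lem:triple}. The same implication shows that $g_\cS$ vanishes at these three actors. Since the class is closed, we can choose $\cS_{ab}$, $\cS_{am}$, $\cS_{bm}$ and $\cS_{abm}$ in it; the last one exists because $a$ and $b$ are sources of $\cS_{am}$. For any other actor $k$, property A4 gives
\[
2g_\cS(k)=g_{\cS_{ab}}(k)+g_{\cS_{am}}(k)+g_{\cS_{bm}}(k)-g_{\cS_{abm}}(k).
\]
By Lemma~\ref{lem:takeover}, the four systems on the right have fewer free actors than $\cS$. Hence $g_\cS(k)=0$. \qed
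\end{proof}

\subsection{Independence and variants of the axiomatization}

\begin{proposition}\label{prop:indep}
For $n\geq5$, properties {\rm A1--A4} are logically independent on each of the classes {\rm(ii)--(v)} of Lemma~\ref{lem:closed}.
\end{proposition}

\begin{proof}
With two predecessors, every $q$-rule is unanimity. So each class contains the system $\cS^*$ of Example~\ref{ex:five}. Consider four scores.
\begin{itemize}
\item The constant $2^{n-1}$ satisfies A2, A3 and A4.
\item The constant $2^n$ satisfies A1, A3 and A4.
\item The score equal to $2^n$ at sources and to \SAT elsewhere satisfies A1 and A2. It satisfies A4 because $k$ is a source either in all five systems involved or in none.
\item The score obtained from \SAT by adding $1$ at actor 5 of $\cS^*$ satisfies A1, A2 and A3, because that actor has two predecessors and is not shielded.
\end{itemize}
In $\cS^*$ some actor has satisfaction above $2^{n-1}$, since the outcome is not constant, and the sources 1 and 2 cannot both have satisfaction $2^n$. So each of the four scores differs from \SAT. By Theorem~\ref{thm:main}, each violates the remaining property. \qed
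\end{proof}

On OLFM systems with $n\geq7$, A4 cannot be replaced even by all seven properties of Definition~\ref{def:old}. Modify Example~\ref{ex:five} by putting $P(6)=\{3,4\}$ and $P(7)=\{5\}$. In this one system, add $1$ to the score of actor 5 and subtract $1$ from that of actor 6. The total is preserved, and neither actor is symmetric to another. Both are unshielded and have two predecessors, which are mediators, so properties 2--6 and A1--A3 never mention them.

There are, however, two natural classes on which third parties need not be considered. For the second one we extend equal gain to mediators $j$.
\begin{itemize}
\item[A5.] {\bf Equal gain from a source}: if the edge $(i,j)$ is added, where $i$ is a source and $j$ is not, then $\Delta(i)=\Delta(j)$.
\end{itemize}

\begin{theorem}\label{thm:pairwise}
On OLF systems, \SAT is the unique score that satisfies {\rm A1--A3}. On the class of all acyclic digraphs with unanimity, it is the unique score that satisfies {\rm A1--A3} and {\rm A5}.
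\end{theorem}

\begin{proof}
In an OLF system each follower is shielded by any of its leaders, so Theorem~\ref{thm:props} and Lemma~\ref{lem:three} give the first claim.

Under unanimity, adding the edge in A5 changes $c_j$ only if all the old predecessors of $j$ decide $1-x_i$ and $x_j=x_i$. If $c_j$ does not change, no final decision does. So the outcome changes only at vectors with $x_i=x_j$, and \SAT satisfies A5.

Let $f$ satisfy A1--A3 and A5, and put $g=f-\SAT$. By Lemma~\ref{lem:three}, it remains to consider an actor $j$ that is neither a source nor shielded in $\cS$. Take a source $i$. Then $i\notin P(j)$, and after adding $(i,j)$ we obtain a system $\cS'$ in which $i$ shields $j$. Lemma~\ref{lem:three} gives $g_\cS(i)=g_{\cS'}(i)=g_{\cS'}(j)=0$, and A5 gives $g_\cS(j)=0$. \qed
\end{proof}

The proof of Theorem~\ref{thm:main} also applies to the other scores mentioned in~\cite{Riq14}, and to other voting rules such as the quota rules of~\cite{MRS16}.

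\begin{corollary}\label{cor:power}
Replace $2^n$ in {\rm A1} by a real number $\omega$, and $2^{n-1}$ in {\rm A2} by a real number $\alpha$. On every closed class, the resulting four properties have the unique solution $\alpha+(\omega-\alpha)\,\BZ/2^{n-1}$. For $\alpha=0$, this is the Banzhaf value when $\omega=2^{n-1}$, and the power score when $\omega=2^n$.
\end{corollary}

\begin{proof}
Affine transformations of a score preserve A3 and A4. So the stated score is a solution, by~(\ref{eq:bz}) and Theorem~\ref{thm:props}. The uniqueness argument applies unchanged to the difference of two solutions. \qed
\end{proof}

\begin{corollary}\label{cor:rules}
Let $n\geq2$ have either parity. Let the final vote be decided by any fixed simple game $\cW$ on $V$ with $V\in\cW$ and $\emptyset\notin\cW$. Then Theorem~\ref{thm:main} holds with {\rm A1} replaced by the following property: if $\varphi(\cS)\leq2$, each source $a$ has score
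\[
2^{n-2}\bigl(2+[B(a)\in\cW]+[V\setminus B(a)\notin\cW]\bigr),
\]
where a bracket is $1$ if its condition holds and $0$ otherwise.
\end{corollary}

\begin{proof}
With one source, the formula gives $2^n=\SAT(a)$. With two sources $a$ and $b$, their blocs partition $V$, by Lemmas~\ref{lem:bloc} and~\ref{lem:triple}. Then $a$ is satisfied whenever $x_a=x_b$, and the brackets record whether it is satisfied when $(x_a,x_b)$ is $(1,0)$ and $(0,1)$. So \SAT has the new property. The majority rule and the parity of $n$ were used only to verify A1 and to determine the scores of sources when $\varphi(\cS)\leq2$. The new property determines these directly. \qed
\end{proof}

\subsection{Axiomatization for \SAT in layered systems with a fraction value}

Fix $q\in[1/2,1)$. The layered digraphs with the $q$-rule need not form a closed class. If two opinion leaders have a common successor, then (T1) destroys the layers, while (T2) gives one leader a double weight. We therefore treat this class separately, starting with two layers, the setting of~\cite{BRS11}.

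An actor with $d\geq1$ predecessors is convinced by $t(d)=\lfloor qd\rfloor+1$ of them. Note that $d/2<t(d)\leq d$, and that $t(d+1)-t(d)$ is $0$ or $1$. Put
\[
(\varepsilon_d,\rho_d)=\begin{cases}
(1,\ d-t(d)) & \text{if } t(d+1)=t(d)+1,\\
(-1,\ t(d)-1) & \text{if } t(d+1)=t(d).
\end{cases}
\]
In both cases $\rho_d<d$.
\begin{itemize}
\item[A6.] {\bf Balance}: if an edge $(i,j)$ is added from a source to a follower with $d$ predecessors, then
\[
\Delta(j)=\varepsilon_d\,\Delta(i)\qquad\text{and}\qquad\sum_{h\in P(j)}\Delta(h)=(2\rho_d-d)\,\Delta(i).
\]
\end{itemize}
The first equation is the equal absolute change property of~\cite{BRS11} with its sign specified. Under unanimity, the second is horizontal neutrality summed over the old leaders.

\begin{theorem}\label{thm:two}
On the layered digraphs with at most two layers and the $q$-rule, \SAT is the unique score that satisfies {\rm A1--A3} and {\rm A6}.
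\end{theorem}

\begin{proof}
We first check A6 for \SAT. Only $c_j$ can change when the edge is added. Let $r$ be the number of old predecessors of $j$ that agree with $x_i$, and let $t=t(d)$ and $t'=t(d+1)$. Before the addition, $j$ is convinced of $x_i$ if $r\geq t$, and of $1-x_i$ if $d-r\geq t$. Afterwards the conditions are $r+1\geq t'$ and $d-r\geq t'$.

So if $t'=t+1$, then $c_j$ changes exactly when $r=d-t$ and $x_j=x_i$. If $t'=t$, it changes exactly when $r=t-1$ and $x_j\neq x_i$. In both cases it changes to $x_i$, and so does the outcome if it changes at all. Let $M$ be the number of vectors at which the outcome changes. Then $\Delta(i)=M$, $\Delta(j)=\varepsilon_dM$ and $\sum_h\Delta(h)=(\rho_d-(d-\rho_d))M$, as required.

For uniqueness, let $f$ have the four properties and put $g=f-\SAT$. We use induction on $e(\cS)=\sum_j(|P(j)|-1)$, where the sum is over the followers. The systems with $e=0$ form a closed class, by the operations in the proof of Lemma~\ref{lem:closed}. All their followers are dictated, so $g$ vanishes on them by Lemma~\ref{lem:three}.

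Let $e(\cS)>0$, and let $j$ have $d+1\geq2$ predecessors. Deleting any edge $(i,j)$ lowers $e$. By the induction hypothesis and the first equation of A6, all $i\in P(j)$ have the same value $g_\cS(i)=\varepsilon_dg_\cS(j)$, which we call $\gamma$. The second equation gives $d\gamma=(2\rho_d-d)\gamma$, so $\gamma=0$. Thus, in every system with this value of $e$, the function $g$ vanishes at the followers with several predecessors and at their predecessors. By A2 it vanishes at the other followers too.

It remains to consider a source $z$ whose successors, if any, all have one predecessor. Let $a$ be a predecessor of a follower $j$ with several predecessors. The takeover $\cS'$ of $z$ by $a$ given by (T2) stays in the class, and it changes neither $e$ nor $P(j)$. Hence $g_\cS(a)=g_{\cS'}(a)=0$, and A2 and A3 give $g_\cS(z)=0$. \qed
\end{proof}

With more layers we use an operation on all sources at once. Let $\cS$ be a layered system with the $q$-rule, whose set of sources $R$ has size $s\geq3$. A {\em split} $\pi$ is an unordered partition of $R$ into two nonempty camps. Choose a {\em head} in each camp, and define $\cS^\pi$ as follows. Every other source gets the head of its camp as its only predecessor. If the predecessors of an actor $j\in\cL_2$ within one camp convince $j$, then the head of that camp becomes the only predecessor of $j$. Otherwise the predecessors of $j$ become the two heads. The lower layers are unchanged. The result is a layered digraph with two sources, and we give it the $q$-rule.
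\begin{itemize}
\item[A7.] {\bf Polarization}: let $k$ be an actor, and choose heads for each split so that $k$ is a head if $k\in R$. Put $u=2^n$ if $k\in R$, and $u=2^{n-1}$ otherwise. Then
\[
f_\cS(k)-u=2^{2-s}\sum_\pi\bigl(f_{\cS^\pi}(k)-u\bigr).
\]
\end{itemize}
Here $u$ is the satisfaction that $k$ would have if all sources formed a single camp, headed by $k$ when $k\in R$. For $s=3$ and $k\notin R$, the equation has the same form as A4.

\begin{theorem}\label{thm:layered}
On the layered digraphs with the $q$-rule, \SAT is the unique score that satisfies {\rm A1--A4} and {\rm A7}.
\end{theorem}

\begin{proof}
Given $x$, let $y$ be obtained by giving each source of $\cS$ the initial decision of its head. Then $c_{\cS^\pi}(x)=c_\cS(y)$. This is clear on $R$, and at the actors of $\cL_2$ that one camp convinces. Any other actor of $\cL_2$ follows the heads if they agree and keeps its own decision otherwise, in both systems. The lower layers then receive the same inputs.

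Among the vectors that satisfy $k$ in $\cS$, let $N_0$ be the number that are constant on $R$, and $N_\pi$ the number whose values divide $R$ according to $\pi$. Then
\[
\SAT_\cS(k)=N_0+\sum_\pi N_\pi,\qquad \SAT_{\cS^\pi}(k)=2^{s-2}(N_0+N_\pi).
\]
When all sources agree, every actor adopts their decision, so $u=2^{s-1}N_0$. There are $2^{s-1}-1$ splits. The right side of A7 is therefore $\sum_\pi(N_\pi-N_0)=\SAT_\cS(k)-u$, as required.

The layered systems with the $q$-rule and at most two sources form a closed class. Indeed, (T1) with $p\in P(m)\cap B(a)$ stays in it, and (T2) leaves every actor of the second layer with one predecessor. By Theorem~\ref{thm:main}, A1--A4 determine the score on these systems. Property A7 then determines it on all the others. \qed
\end{proof}

\section{Concluding remarks}
\label{sec:end}

On a closed class, properties A1--A3 fix the scores of sources, of shielded actors and of actors with one predecessor, and they say nothing about the rest. Under unanimity with two layers there is no rest. With mediators there may be, and additive externalities determine the remaining scores.

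Three questions remain. First, polarization compares exponentially many systems, whereas each of A1--A6 compares at most five. We do not know whether properties of the latter kind suffice within the class of unweighted layered digraphs with a general fraction value and more than two layers. Second, our induction needs sources and a topological order, so it does not cover the mutual influence allowed in the star graphs of~\cite{MRS16}. Third, A4 rests on the fact that two of any three binary decisions agree, and a model with more alternatives would need a different property.

\end{document}
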